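# PENALTY-OBLIVIOUS CENTERS FOR SPHERICAL $k$-MEANS PROBLEM WITH PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spherical $k$-means problem with penalties, each node is either connected to a center or discarded at a price. We ask whether the centers can be chosen before the scale of the prices is known. Let $\kappa$ be the ratio of the largest penalty to the smallest. For $k=1$, the node closest to a suitably weighted geometric median is a $(1+\sqrt\kappa)$-approximation at all scales simultaneously, and this ratio is optimal. With equal penalties, this single node is a $2$-approximation for every concave nondecreasing loss of the squared distance. For all fixed $K\ge k$, we also determine up to a constant factor the best ratio that $K$ centers can achieve against $k$ centers, and we attain it in polynomial time.

**1. Introduction.** Clustering summarizes a data set by a few representatives. In the $k$-means problem, the input is a set $\mathcal N$ of $n$ nodes in $\mathbb R^d$, and the task is

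$$\min_{S\subseteq\mathbb R^d:|S|\le k}\ \sum_{j\in\mathcal N}\min_{c\in S}\|j-c\|^2 .$$

Kanungo et al. [12] obtain the ratio $9+\epsilon$ by local search. Recently, Anand et al. [2] reach $3+\ln 2+\epsilon$ by dual fitting.

A few remote nodes can dominate this objective. The penalty version therefore lets each node $j$ be discarded at a price $p_j$. Constant ratios for it are given by Zhang et al. [18], Feng et al. [5] and Wang et al. [15]. In the spherical version, studied by Zhang et al. [17], the nodes and centers are unit vectors. Ji et al. [11] combine the two versions and analyze a seeding algorithm. Wu et al. [16] show that single-swap local search, with the nodes as candidate centers, has ratio $4(11+4\sqrt7)+\epsilon$ for the combined problem.

All these algorithms take the penalties as input. However, the exchange rate between a penalty and a squared distance is seldom known. For example, Grunau and Rozhoň [9] handle outliers by trying all powers of two. A wrong guess can be expensive. Along a very short arc, put $n-2$ nodes at position $0$, one at position $1$ and one at position $n-1$. For a large common penalty, the best center among the nodes is at position $1$. For a small one, this center costs $(n-1)/2$ times the optimum. This suggests the following question. *How good can one set of centers be for the penalties $\lambda p_j$, for all $\lambda>0$ at once?*

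To our knowledge, this question has not been studied. Simultaneous guarantees are known in network design, where Goel and Estrin [6] and Goel and Post [7] construct one tree for all concave costs. We borrow from them the reduction of concave functions to truncations and the use of geometrically spaced solutions. Kumar and Kleinberg [13] treat many fairness objectives at once by opening extra facilities. Our main tool is the geometric median, whose robustness is classical (see Minsker [14]). The closest estimates for it that we know are those of Allouah et al. [1], which we improve in Corollary 4.6.

In this work, we answer the question. Suppose that the penalties lie in $[1,\kappa]$. For one center, the best possible ratio is exactly $1+\sqrt\kappa$, and it is attained by a node. For equal penalties the ratio is $2$. This is the familiar loss from restricting the center to the nodes (cf. [10]), so ignorance of the penalty adds nothing to it in the worst case. When $K$ centers compete against $k$ optimal centers, the best ratio is of order

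$$\beta:=\begin{cases}\min\{n,\sqrt\kappa\}^{1/K},&k=1,\\[2pt] (n\kappa)^{1/t}\ \text{ with } t=\left\lfloor\dfrac{K-1}{k-1}\right\rfloor,&k\ge2,\end{cases}\tag{1}$$

for all fixed $K\ge k$. For equal penalties and $k\ge2$, a constant ratio requires $\Theta(k\log(n/k))$ centers.

The problem is defined in Section 2, and the two algorithms are presented in Section 3. Sections 4 and 5 contain their analyses and the matching lower bounds. Section 6 concludes the paper.

**2. Preliminary.** Let $\mathcal S^d=\{x\in\mathbb R^d:\|x\|=1\}$. We are given $n$ nodes $\mathcal N$ on $\mathcal S^d$, an integer $k$, and penalties $p_j\in[1,\kappa]$. Several nodes may share a location. We assume that not all of them do, and we denote by $\ell$ the smallest positive Euclidean distance between two nodes. We write $p(P)=\sum_{j\in P}p_j$.

The cost between two points is $d(a,b)=\frac12\|a-b\|^2$, which equals $1-a^Tb\le2$ on the sphere. Let $d(j,S)=\min_{c\in S}d(j,c)$. At the scale $\lambda>0$, define

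$$\mathrm{Cost}_\lambda(S)=\sum_{j\in\mathcal N}\min\{\lambda p_j,\ d(j,S)\},\qquad \mathrm{OPT}_\lambda=\min_{O\subseteq\mathcal S^d:|O|\le k}\mathrm{Cost}_\lambda(O).$$

We call $S$ *$\alpha$-oblivious* if $\mathrm{Cost}_\lambda(S)\le\alpha\,\mathrm{OPT}_\lambda$ for every $\lambda>0$. Let $R(n,\kappa,k,K)$ be the infimum of the $\alpha$ such that every instance with at most $n$ nodes, in any dimension, has an $\alpha$-oblivious set of at most $K$ points of the sphere.

We use two standard facts. For any points $a,b,c$, and any nonempty $C\subseteq\mathcal N$ with centroid $\mu$,

$$d(a,c)\le2d(a,b)+2d(b,c),\tag{2}$$

$$\sum_{j\in C}\|j-c\|^2=\sum_{j\in C}\|j-\mu\|^2+|C|\,\|c-\mu\|^2.\tag{3}$$

An oblivious set is good for many other objectives as well.

**Lemma 2.1.** *Let $S$ be $\alpha$-oblivious, and let $\phi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing with $\phi(0)=0$. For every $O\subseteq\mathcal S^d$ with $1\le|O|\le k$,*

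$$\sum_{j}p_j\,\phi\big(d(j,S)/p_j\big)\le\alpha\sum_jp_j\,\phi\big(d(j,O)/p_j\big).$$

**Proof.** Only finitely many arguments of $\phi$ occur. The piecewise linear interpolation of $\phi$ at these arguments and at $0$ is concave and nondecreasing. Hence it is a nonnegative combination of functions $y\mapsto\min\{\lambda,y\}$. For each such function, the claim reads $\mathrm{Cost}_\lambda(S)\le\alpha\,\mathrm{Cost}_\lambda(O)$. $\square$

For equal penalties, the lemma covers the losses $\|j-c\|^z$ with $0<z\le2$, the Huber, Cauchy and Tukey losses with any tuning constant, and the $0$–$1$ loss.

**3. Oblivious algorithms.** We begin with one center. The analyses in [16, 17] move an optimal center to its closest node, and in [16] this costs a factor of $4$. We make the same move, but we start from a point that does not depend on $\lambda$.

**Algorithm 1:**

Step 0 Give each node $j$ the weight $w_j:=\sqrt{p_j}$.

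Step 1 Find a point $m\in\mathbb R^d$ that minimizes $F(m):=\sum_jw_j\|j-m\|$.

Step 2 Output a node $x$ closest to $m$.

The point $m$ need not lie on the sphere, but $x$ does. Theorem 4.7 shows that Step 1 may be solved approximately.

For several centers, we combine solutions computed at different scales. For a set $T$ of at most $k$ centers and a set $P\subseteq\mathcal N$, let $\mathrm{conn}(T,P)=\sum_{j\notin P}d(j,T)$. A *$\gamma$-family* is a finite family of such pairs with two properties. It contains a pair with $P=\emptyset$, and for every $\lambda>0$ it contains a pair with

$$\mathrm{conn}(T,P)+\lambda p(P)\le\gamma\,\mathrm{OPT}_\lambda.\tag{4}$$

**Lemma 3.1.** *A $1$-family exists. A $174$-family whose centers are nodes can be computed in polynomial time.*

**Proof.** For the first claim, take the best $T$ for each $P$.

For the second, we use the result of [16]: for given penalties, single-swap local search finds in polynomial time at most $k$ nodes of cost at most $87$ times the optimum. Run it for $\lambda=2,1,\frac12,\dots,\lambda_0$, where $\lambda_0$ is the first value with $\lambda_0\kappa\le\ell^2/8$. Record each output $T$ together with $P=\{j:\lambda p_j<d(j,T)\}$.

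The pair for $\lambda=2$ has $P=\emptyset$ and serves all larger scales. Since $\mathrm{OPT}_\lambda$ is nondecreasing, the pair for $\lambda$ satisfies (4) with $\gamma=174$ on $[\lambda,2\lambda]$. For $\lambda\le\lambda_0$, a center undercuts a penalty only at distance less than $\ell/2$, and hence at no more than one location. So $\mathrm{OPT}_\lambda$ is proportional to $\lambda$ in this range. The pair for $\lambda_0$ has connection cost $0$, so it serves the whole range. $\square$

**Algorithm 2:**

Step 0 Take a $\gamma$-family. Set $\rho:=4\beta$, $\Pi:=p(\mathcal N)$ and $z_i:=\Pi/\rho^i$. Let $L\ge1$ be the first index with $z_L<1$.

Step 1 For $i=1,\dots,L$, let $(T_i,P_i)$ be a pair of least connection cost in the family subject to $p(P_i)\le z_i$. Set $I_i:=\mathcal N\setminus(P_i\cup\dots\cup P_L)$.

Step 2 Give the index $i$ the label $\lfloor\log_\rho(n/|I_i|)\rfloor$. Let $i^*$ be the smallest index with the same label as $i$.

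Step 3 For each $i\ne i^*$, partition $I_i$ according to the closest center in $T_i$. Find a nonempty part $C$ with $|C\cap I_{i^*}|\ge|C|/\rho$, and let $T_i'$ be $T_i$ without the center of $C$. For $i=i^*$, let $T_i':=T_i$.

Step 4 Output $S:=T_1'\cup\dots\cup T_L'$.

The deletions in Step 3 are the reason why $k-1$, rather than $k$, appears in (1).

**4. Analysis for one center.** In this section $k=1$. The approximation bounds hold for arbitrary nodes in $\mathbb R^d$ and against every center in $\mathbb R^d$. We use the following notation.

- $s:=\sqrt\kappa$ and $a:=1+s$. Thus $1\le w_j\le s$.
- $W:=\sum_jw_j$.
- $m$: a minimizer of $F$.
- $x$: any point with $\|x-m\|\le\|j-m\|$ for all $j\in\mathcal N$. Both $m$ and the output of Algorithm 1 qualify.
- $\bar g$: the unweighted average of numbers $g_j$ over the set $C$ under discussion.

On a line, the median $x$ has the property that half of the weight is at least as far from any point $h$ as $x$ is. This fails in higher dimensions. The first lemma shows that it remains true if the closer nodes are counted fractionally.

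**Lemma 4.1.** *For every $h\in\mathbb R^d$ with $h\ne x$,*

$$\sum_{j\in\mathcal N}w_j\min\left\{1,\frac{\|j-h\|^2}{\|x-h\|^2}\right\}\ge\frac W2.$$

**Proof.** Translate so that $m=0$. Since $0$ is a subgradient of $F$ at $m$, there are vectors $u_j$ with

$$\|u_j\|\le1,\qquad j=\|j\|u_j,\qquad\sum_jw_ju_j=0.$$

Write $h=\|h\|e$ with $\|e\|=1$, and set $b_j=(1-u_j^Te)/2\in[0,1]$. Then $\sum_jw_jb_j=W/2$. Expanding the squares gives the identity behind the Dunkl–Williams inequality [4],

$$\|j-h\|^2=b_j\big(\|j\|+\|h\|\big)^2+(1-b_j)\big(\|j\|-\|h\|\big)^2.\tag{5}$$

Moreover, $\|j\|+\|h\|\ge\|x\|+\|h\|\ge\|x-h\|$. Hence the $j$-th minimum in the lemma is at least $b_j$. $\square$

We apply this lemma at a point beyond the centroid of a cluster, as seen from $x$.

**Lemma 4.2.** *Let $C\subseteq\mathcal N$ be nonempty, with centroid $\mu$. There are $g_j\in[0,1]$, $j\in\mathcal N$, such that $\sum_jw_jg_j\ge W/2$ and*

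$$\bar g\sum_{j\in C}\|j-x\|^2\le\sum_{j\in C}\|j-\mu\|^2.\tag{6}$$

**Proof.** If $x=\mu$, take all $g_j=1$. Otherwise, let

$$V=\sum_{j\in C}\|j-\mu\|^2,\qquad D=|C|\,\|x-\mu\|^2>0,\qquad A=V+D=\sum_{j\in C}\|j-x\|^2.$$

Set $h=\mu+\frac VD(\mu-x)$ and $g_j=\min\{1,\|j-h\|^2/\|x-h\|^2\}$. Lemma 4.1 gives the first claim. By (3),

$$\frac{VA}{D}=V+\frac{V^2}{D}=\sum_{j\in C}\|j-h\|^2\ \ge\ \bar g\,|C|\,\|x-h\|^2=\bar g\,\frac{A^2}{D}.$$

This is (6). $\square$

The bound (6) is weak when $\bar g$ is small. The next lemma shows that we can then afford to penalize a part of $C$. This is where the weights $\sqrt{p_j}$ are needed.

**Lemma 4.3.** *Let $C\subseteq\mathcal N$ be nonempty and $P=\mathcal N\setminus C$. Let $g_j\in[0,1]$ satisfy $\sum_jw_jg_j\ge W/2$, and set $\tau=\min\{1,a\bar g\}$. Then*

$$(1-\tau)\,p(C)\le s\,p(P).$$

**Proof.** We may assume $\tau=a\bar g<1$. Put $q=p(C)/|C|\le s^2$ and $Z=p(P)/|C|$. We must show that $(1-\tau)q\le sZ$. Since $\sum_{j\in\mathcal N}w_j(1-2g_j)\le0$ and $w_j\le p_j$,

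$$\frac1{|C|}\sum_{j\in C}w_j(1-2g_j)\le\frac1{|C|}\sum_{j\in P}w_j\le Z.\tag{7}$$

We consider two cases.

Case 1: $q\le s$. We have $w_j(1-2g_j)=w_j(1-g_j)-w_jg_j\ge1-ag_j$. So (7) gives $Z\ge1-\tau$, and the claim follows.

Case 2: $q>s$. The inequality $(w_j-1)(s-w_j)\ge0$ means that $aw_j\ge p_j+s$. Also $w_j(1-2g_j)\ge w_j-2sg_j$. So (7) gives

$$aZ\ge q+s-2s\tau=(1-\tau)(q+s)+\tau(q-s)\ge(1-\tau)(q+s).$$

Since $q\le s^2$, we have $s(q+s)\ge aq$. The claim follows. $\square$

**Theorem 4.4.** *For every $o\in\mathbb R^d$ and every $\lambda>0$,*

$$\mathrm{Cost}_\lambda(\{x\})\le(1+\sqrt\kappa)\,\mathrm{Cost}_\lambda(\{o\}).$$

*In particular, the output of Algorithm 1 is $(1+\sqrt\kappa)$-oblivious.*

**Proof.** Let $P=\{j:\lambda p_j<d(j,o)\}$ and $C=\mathcal N\setminus P$. If $C$ is empty, then $\mathrm{Cost}_\lambda(\{x\})\le\lambda p(\mathcal N)=\mathrm{Cost}_\lambda(\{o\})$. Otherwise, take $g_j$ from Lemma 4.2 and $\tau$ from Lemma 4.3. The minimum of two numbers is at most any convex combination of them, so

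$$\mathrm{Cost}_\lambda(\{x\})\le\tau\sum_{j\in C}d(j,x)+(1-\tau)\lambda p(C)+\lambda p(P).\tag{8}$$

By $\tau\le a\bar g$, (6) and (3), the first term is at most $a\sum_{j\in C}d(j,o)$. By Lemma 4.3, the other two terms add up to at most $a\lambda p(P)$. The total is at most $a\,\mathrm{Cost}_\lambda(\{o\})$. $\square$

The ratio cannot be improved, even if the center need not be a node.

**Theorem 4.5.** *For every $\kappa\ge1$, we have $\sup_nR(n,\kappa,1,1)=1+\sqrt\kappa$. The lower bound holds already on a circle.*

**Proof.** The upper bound is Theorem 4.4. For the lower bound, put $n_1$ nodes of penalty $\kappa$ at angle $0$. Put $n_2$ nodes of penalty $1$ at distinct angles in $[\theta,\theta+\theta^2]$. Let $\{c\}$ be $\alpha$-oblivious.

Case 1: $c$ is not at angle $0$. At most one node coincides with $c$. For small $\lambda$, the center $c$ therefore costs at least $\lambda(\kappa n_1+n_2-1)$, while the center at angle $0$ costs at most $\lambda n_2$. Thus $\alpha\ge1+(\kappa n_1-1)/n_2$.

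Case 2: $c$ is at angle $0$. Take $\lambda=2$, so that no node is penalized. As $\theta\to0$, the cost of $c$ is $(1+o(1))n_2\theta^2/2$. The center at angle $n_2\theta/(n_1+n_2)$ costs $(1+o(1))\frac{n_1n_2}{n_1+n_2}\theta^2/2$. Thus $\alpha\ge1+n_2/n_1-o(1)$.

Let $\theta\to0$, and then let $n_1,n_2\to\infty$ with $n_2/n_1\to\sqrt\kappa$. Both bounds tend to $1+\sqrt\kappa$. $\square$

Lemma 4.2 also shows that $x$ is close to the centroid of every majority of the nodes.

**Corollary 4.6.** *Let all $p_j=1$. For every integer $0\le f<n/2$ and every set $C$ of $n-f$ nodes with centroid $\mu$,*

$$\|x-\mu\|^2\le\frac n{n-2f}\cdot\frac1{|C|}\sum_{j\in C}\|j-\mu\|^2.$$

**Proof.** In Lemma 4.2 we have $\bar g\ge(n/2-f)/(n-f)$. Substitute this into (6) and use (3). $\square$

For this inequality, Allouah et al. [1] prove the coefficient $4\big(\frac{n-f}{n-2f}\big)^2$ for the geometric median. They prove $6\frac{n-f}{n-2f}$ for the Krum rule, which selects a node and needs to know $f$. For even $n$, no rule that selects a node can beat our coefficient. To see this, put $n/2$ nodes at each of two points and remove $f$ nodes at the selected point.

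It remains to deal with the accuracy of Step 1.

**Theorem 4.7.** *For $0<\epsilon\le1$, a $(1+\sqrt\kappa+\epsilon)$-oblivious node can be found in time polynomial in the input size and $\log(1/\epsilon)$. For equal penalties, it can be found with constant probability in time $O(nd\log^3(n/(\epsilon\ell)))$.*

**Proof.** Put $\eta=\epsilon/(8a^2)$ and $\delta=\eta^2W\ell/9$. In this proof, let $m$ be any point with $F(m)\le\min F+\delta$, and let $x$ be a node closest to $m$. The ellipsoid method finds such an $m$ in polynomial time [8]. For unit weights, the algorithm of [3] minimizes $F$ within a factor $1+\zeta$, with constant probability, in time $O(nd\log^3(n/\zeta))$. Since $\min F\le W$ for nodes on the sphere, $\zeta=\eta^2\ell/9$ suffices.

We first repeat Lemma 4.1 for a point $h$ with $r:=\|x-h\|\ge\ell$. Again let $m=0$ and $h=\|h\|e$. For $\xi>0$, choose unit vectors $u_j$ with $j-\xi e=\|j-\xi e\|u_j$, and set $b_j=(1-u_j^Te)/2$. We have $\|j\|\ge u_j^Tj=\|j-\xi e\|+\xi u_j^Te$. Hence

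$$\xi\sum_jw_ju_j^Te\le F(0)-F(\xi e)\le\delta,\qquad\text{so}\qquad\sum_jw_jb_j\ge\frac W2-\frac\delta{2\xi}.$$

Apply (5) to $j-\xi e$ and $h$. This gives

$$\|j-h\|\ge\sqrt{b_j}\,\big(\|j-\xi e\|+\|h\|\big)-\xi\ge\sqrt{b_j}\,r-2\xi.$$

Therefore $g_j:=\min\{1,\|j-h\|^2/r^2\}\ge b_j-4\xi/r$. With $\xi=\sqrt{\delta r/(8W)}$, we obtain

$$\sum_jw_jg_j\ge\frac W2-3\sqrt{\delta W/r}\ge\left(\frac12-\eta\right)W.$$

The point $h$ used in Lemma 4.2 does satisfy $r\ge\ell$. Indeed, $r=A/(|C|\,\|x-\mu\|)$, and $|C|\,\|x-\mu\|\le\sum_{j\in C}\|j-x\|\le A/\ell$ because $x$ is a node. So (6) holds with numbers $g_j$ of weighted mean at least $\frac12-\eta$.

The numbers $g_j'=g_j+2\eta(1-g_j)$ have weighted mean at least $\frac12$. Lemma 4.3 applies to them with $\tau'=\min\{1,a\bar g'\}\le a\bar g+2a\eta$. We consider two cases.

Case 1: $\tau'\ge\frac12$. Then $\tau'\le a\bar g/(1-4a\eta)$. We use (8) with $\tau=\tau'$.

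Case 2: $\tau'<\frac12$. Then $p(C)\le2s\,p(P)$. We use (8) with $\tau=a\bar g\le\tau'$, for which $(1-\tau)p(C)\le(1+4a\eta)s\,p(P)$.

In both cases, the ratio is at most $a/(1-4a\eta)\le a+\epsilon$. $\square$

**5. Analysis for several centers.** We now analyze Algorithm 2 for $K\ge k\ge1$. We add the following notation.

- $A_i:=\mathrm{conn}(T_i,P_i)$. The budgets $z_i$ decrease, so $A_1\le\dots\le A_L$.
- $Q$: the number of distinct labels.

Since $z_L<1$, we have $P_L=\emptyset$. Hence $I_1\subseteq\dots\subseteq I_L=\mathcal N$. Since $\rho\ge4$,

$$p(\mathcal N\setminus I_i)\le2z_i,\qquad|I_1|\ge\frac{p(I_1)}\kappa\ge\frac{\Pi}{2\kappa}>0.\tag{9}$$

So the labels are well defined and nonincreasing in $i$. Moreover, $I_{i^*}\subseteq I_i$ and $|I_{i^*}|>|I_i|/\rho$. By averaging, the part $C$ in Step 3 exists.

**Lemma 5.1.** *The output $S$ has at most $K$ centers.*

**Proof.** By construction, $|S|\le L(k-1)+Q$. The label of the index $1$ is at least $Q-1$. By the choice of $L$ and by (9),

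$$\rho^{L-1}\le\Pi,\qquad\rho^{Q-1}\le\frac n{|I_1|}\le\frac{2n\kappa}\Pi.\tag{10}$$

Case 1: $k\ge2$. Multiplying the two bounds gives $\rho^{L+Q-2}\le2n\kappa<\rho^t$. Hence $L+Q-1\le t$, and

$$|S|\le(L+Q-1)(k-1)+1\le K.$$

Case 2: $k=1$. Here $|S|\le Q$, and we may assume $Q\ge2$. The index $Q-1$ has a positive label, so $|I_{Q-1}|\le n/2$. By (9), $n/2\le2z_{Q-1}$, that is, $\rho^{Q-1}\le4\Pi/n$. Together with (10), this gives $\rho^{2(Q-1)}\le8\kappa$. Also $\rho^{Q-1}\le n$ by (10). Thus $\rho^{Q-1}\le3\min\{n,\sqrt\kappa\}<\rho^K$, and $Q\le K$. $\square$

**Lemma 5.2.** *The output $S$ is $36\gamma\beta$-oblivious.*

**Proof.** We first show that for $1\le i\le L$,

$$\sum_{j\in I_i}d(j,S)\le9\rho A_i.\tag{11}$$

This is clear if $i=i^*$. Otherwise, let $o$ be the deleted center and $C$ its part. By (2), $d(o,T_{i^*})\le2d(j,o)+2d(j,T_{i^*})$ for each $j$. Summing over $j\in C\cap I_{i^*}$ gives

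$$\frac{|C|}\rho\,d(o,T_{i^*})\le2A_i+2A_{i^*}\le4A_i.$$

Connect the nodes of $C$ to the center of $T_{i^*}\subseteq S$ closest to $o$. The other nodes of $I_i$ keep their centers. By (2), the total cost is at most $2A_i+8\rho A_i$, which proves (11).

Now fix $\lambda$ and a pair $(T,P)$ satisfying (4). If $P=\emptyset$, then (11) with $i=L$ gives $\mathrm{Cost}_\lambda(S)\le9\rho\,\mathrm{conn}(T,P)$. Otherwise, $z_L<p(P)\le z_0$. Let $i$ be the largest index with $p(P)\le z_i$, so that $z_i<\rho\,p(P)$. If $i=0$, then $\mathrm{Cost}_\lambda(S)\le\lambda\Pi\le\rho\lambda p(P)$. If $i\ge1$, then (9) and (11) give

$$\mathrm{Cost}_\lambda(S)\le9\rho A_i+2\lambda z_i\le9\rho\big(\mathrm{conn}(T,P)+\lambda p(P)\big).$$

In every case, $\mathrm{Cost}_\lambda(S)\le9\rho\gamma\,\mathrm{OPT}_\lambda$. $\square$

For the lower bound, we build an instance in which each scale asks for $k-1$ new centers.

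**Lemma 5.3.** *Let $k\ge2$, let $H,M\ge1$ be integers, and put $B=M\kappa^{1/H}$. There is an instance on a circle with at most $k(1+M+\dots+M^H)$ nodes, together with a collection of disjoint arcs. There are $k-1$ arcs on each level $0,\dots,H-1$ and $k$ arcs on level $H$. If an $\alpha$-oblivious set misses $q\ge1$ arcs of one level, then*

$$\alpha\ge\frac{qB}{(k-1)(1+B^{-1}+\dots+B^{-H})}.$$

**Proof.** For $0\le i\le H$, level $i$ has sites at the angles $\theta_i,2\theta_i,\dots,(k-1)\theta_i$. Level $H$ has one more site, at angle $0$. Each site of level $i$ holds $M^i$ nodes of penalty $\kappa^{i/H}$, so its total penalty is $B^i$. Let $n'$ be the number of nodes.

Set $\theta_0=1/k$. Given $\theta_i$, let $\lambda_i=(1-\cos(\theta_i/3))/\kappa$, and choose $\theta_{i+1}>0$ so small that

$$k\theta_{i+1}\le\theta_i/3,\qquad n'\big(1-\cos(k\theta_{i+1})\big)\le\lambda_i/B.$$

Around each site of level $i$, take the open arc of angular radius $\theta_i/3$. These arcs are disjoint.

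At the scale $\lambda_i$, a set that misses $q$ arcs of level $i$ pays at least $q\lambda_iB^i$. Compare it with the $k$ centers at the angles $0,\theta_i,\dots,(k-1)\theta_i$. With these centers, the levels before $i$ cost at most their penalties, and the levels after $i$ cost at most $\lambda_i/B$ in total. Hence

$$\mathrm{OPT}_{\lambda_i}\le(k-1)\lambda_i\sum_{h=-1}^{i-1}B^h\le(k-1)\lambda_iB^{i-1}\big(1+B^{-1}+\dots+B^{-H}\big).\qquad\square$$

**Theorem 5.4.** *Let $K\ge k\ge1$, $\kappa\ge1$ and $n\ge4K$, and let $\beta$ be as in (1). Then*

$$\frac{\beta}{32K^3}\le R(n,\kappa,k,K)\le36\beta.$$

*The lower bound holds already on a circle. An $O(\beta)$-oblivious set of at most $K$ nodes can be computed in polynomial time, where the hidden constant is absolute.*

**Proof.** The upper bound and the algorithm follow from Lemmas 3.1, 5.1 and 5.2. We prove the lower bound in two cases.

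Case 1: $k\ge2$. Note that $k(t+1)\le4K$. Apply Lemma 5.3 with $H=t$ and $M=\lfloor(n/(4K))^{1/t}\rfloor$. The instance has at most $n$ nodes, and $B\ge\beta/(8K)$. It has $(t+1)(k-1)+1>K$ arcs, so any $K$ centers miss one of them. Hence $\alpha\ge B/(4K)\ge\beta/(32K^2)$.

Case 2: $k=1$. Let $B=\lfloor\min\{n/(K+1),\sqrt\kappa\}^{1/K}\rfloor\ge\beta/4$. Take $K+1$ equally spaced sites on a circle. For $0\le i\le K$, site $i$ holds $B^i$ nodes of penalty $B^{2(K-i)}$.

For any $K$ centers, some site $i$ is at angle at least $\pi/(K+1)$ from all of them. At the scale $\lambda=B^{-2(K-i)}$, each node of this site pays at least $1-\cos(\pi/(K+1))\ge1/(2K^2)$. Compare this with one center at site $i$. A site $h<i$ then costs at most $2B^h\le2B^{i-1}$. A site $h>i$ costs at most its scaled penalty $B^{2i-h}\le B^{i-1}$. Hence $\mathrm{OPT}_\lambda\le2KB^{i-1}$, and $\alpha\ge B/(4K^3)\ge\beta/(16K^3)$. $\square$

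Finally, we determine how many centers a constant ratio requires. Here the constants do not depend on $k$.

**Theorem 5.5.** *Let all penalties be equal, and let $n>k\ge2$. Every instance has a $2$-oblivious set of at most $k\lceil\log_2(n/k)\rceil+k$ centers. Conversely, let $\alpha\ge1$, $M=\lfloor4\alpha\rfloor+1$ and $n\ge2kM$. On some instance with at most $n$ nodes, every $\alpha$-oblivious set has at least $\frac{k-1}2\log_M\frac n{2k}$ centers.*

**Proof.** Take a $1$-family. For each $i\ge0$ with $2^ik<n$, let $(T_i,P_i)$ be a pair of least connection cost subject to $|P_i|\le2^ik$. Let $S$ consist of all the $T_i$ and the nodes of $P_0$.

Let $(T,P)$ be optimal at the scale $\lambda$. If $|P|\le k$, then $\mathrm{Cost}_\lambda(S)\le\mathrm{conn}(T_0,P_0)\le\mathrm{conn}(T,P)$. Otherwise, choose $i$ with $2^{i-1}k<|P|\le2^ik$. Use $(T_i,P_i)$ if $2^ik<n$, and penalize all nodes if not. Either way, $\mathrm{Cost}_\lambda(S)\le\mathrm{conn}(T,P)+2\lambda p(P)$.

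For the converse, apply Lemma 5.3 with $\kappa=1$ and the largest $H$ such that $2kM^H\le n$. Missing at least $(k-1)/2$ arcs of one level would give $\alpha\ge M/4$, which is false. So an $\alpha$-oblivious set has at least $(H+1)(k-1)/2$ centers, and $H+1>\log_M\frac n{2k}$. $\square$

**6. Conclusions.** We study the spherical $k$-means problem with penalties when the scale of the penalties is unknown. For one center, rounding a weighted geometric median to the closest node gives the optimal ratio $1+\sqrt\kappa$. For $k\ge2$, no fixed number of centers gives a bounded ratio, and the optimal order of growth is (1). The difficulty for $k\ge2$ lies in choosing the partition, since Algorithm 1 can be applied to each part once the partition is fixed. We have not determined the leading constant in Theorem 5.4. It would also be interesting to find the best expected ratio of a randomized choice of one center.

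**REFERENCES**

[1] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot and J. Stephan, Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity, *Proceedings of the 26th International Conference on Artificial Intelligence and Statistics*, (2023).

[2] A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma and E. van Wijland, Spectral dual fitting for $k$-means, preprint, arXiv:2607.14654, (2026).

[3] M. B. Cohen, Y. T. Lee, G. Miller, J. Pachocki and A. Sidford, Geometric median in nearly linear time, *Proceedings of the 48th ACM Symposium on Theory of Computing*, (2016), 9–21.

[4] C. F. Dunkl and K. S. Williams, A simple norm inequality, *American Mathematical Monthly*, 71 (1964), 53–54.

[5] Q. Feng, Z. Zhang, F. Shi and J. Wang, An improved approximation algorithm for the $k$-means problem with penalties, *Proceedings of International Workshop on Frontiers in Algorithmics*, (2019), 170–181.

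[6] A. Goel and D. Estrin, Simultaneous optimization for concave costs: Single sink aggregation or single source buy-at-bulk, *Algorithmica*, 43 (2005), 5–15.

[7] A. Goel and I. Post, One tree suffices: A simultaneous $O(1)$-approximation for single-sink buy-at-bulk, *Theory of Computing*, 8 (2012), 351–368.

[8] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[9] C. Grunau and V. Rozhoň, Adapting $k$-means algorithms for outliers, preprint, arXiv:2007.01118, (2020).

[10] M. Inaba, N. Katoh and H. Imai, Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering, *Proceedings of the 10th Symposium on Computational Geometry*, (1994), 332–339.

[11] S. Ji, D. Xu, L. Guo, M. Li and D. Zhang, The seeding algorithm for spherical $k$-means clustering with penalties, *Journal of Combinatorial Optimization*, (2020).

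[12] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman and A. Y. Wu, A local search approximation algorithm for $k$-means clustering, *Computational Geometry: Theory and Applications*, 28 (2004), 89–112.

[13] A. Kumar and J. Kleinberg, Fairness measures for resource allocation, *SIAM Journal on Computing*, 36 (2006), 657–680.

[14] S. Minsker, Geometric median and robust estimation in Banach spaces, *Bernoulli*, 21 (2015), 2308–2335.

[15] Y. Wang, R. H. Möhring, C. Wu, D. Xu and D. Zhang, Outliers detection is not so hard: Approximation algorithms for robust clustering problems using local search techniques, preprint, arXiv:2012.10884, (2020).

[16] C. Wu, W. Lv, Y. Wang and D. Xu, Approximation algorithm for spherical $k$-means problem with penalty, *Journal of Industrial and Management Optimization*, 18 (2022).

[17] D. Zhang, Y. Cheng, M. Li, Y. Wang and D. Xu, Local search approximation algorithms for the spherical $k$-means problem, *Proceedings of International Conference on Algorithmic Applications in Management*, (2019), 341–351.

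[18] D. Zhang, C. Hao, C. Wu, D. Xu and Z. Zhang, Local search approximation algorithms for the $k$-means problem with penalties, *Journal of Combinatorial Optimization*, 37 (2019), 439–453.
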